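\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\allowdisplaybreaks

\begin{document}

\title{A Necessary and Sufficient Condition for Identification\\ of Three-Period Dynamic Panel Logit Models\\ with Fixed Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
This paper determines which regressor distributions identify the fixed effects logit AR(1) model from three time periods and an initial condition. Honor\'e and Weidner (2025) gave a sufficient condition that requires $2^K$ sign patterns of the $K$ regressors. We obtain a condition that is necessary and sufficient whenever both initial conditions can occur given the regressors. Let $\gamma_0$ be the state dependence parameter and $\tau=\tanh(\gamma_0/4)$. The common parameters are identified, for all slopes and all distributions of the fixed effects, if and only if no $b\neq0$ satisfies $s(\tau d-s)\ge|d|^3$ almost surely, where $s=(X_2-X_1)'b$ and $d=(X_3-X_2)'b$. In particular, $K$ support points can be enough, a rank condition suffices for stationary regressors, and the model with a linear time trend is identified. For arbitrary initial conditions we give a sufficient condition that is strictly weaker than the existing one.
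\end{abstract}

\section{Introduction}

This paper studies identification of the common parameters in the binary logit panel model with a lagged dependent variable, strictly exogenous regressors and individual-specific fixed effects. We consider $T=3$ time periods in addition to the one that provides the initial condition. This is the shortest panel for which the model has moment conditions that are free of the fixed effects. Our contribution is an exact description of the regressor distributions that guarantee point identification in such a panel.

The model is a standard tool for separating state dependence from unobserved heterogeneity (Heckman, 1981). Applications often have few waves of data, and their regressors include time trends, treatment indicators and variables with bounded support. It therefore matters whether identification requires special variation in the regressors.

Chamberlain (1985) established identification without regressors by conditioning on a sufficient statistic. Honor\'e and Kyriazidou (2000) allowed for regressors by also conditioning on $X_2=X_3$. Kitazawa (2022) and Honor\'e and Weidner (2025), the latter building on Bonhomme (2012), derived moment conditions that hold for all regressor values. Theorem~1 of Honor\'e and Weidner (2025) shows that these moment conditions identify the parameters under a support condition. Every regressor must move from period 1 to period 2 and then stay between those two values in period 3, and all $2^K$ combinations of directions must have positive probability. This excludes time trends and treatments that are never reversed, and it needs at least $2^K$ support points. Dano (2023) and Dano, Honor\'e and Weidner (2026) give sufficient conditions for models with more lags and more alternatives.

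The other paper closest to ours is Dobronyi, Gu, Kim and Russell (2026), first circulated in 2021. They show that the identified set is described by the moment conditions together with inequalities that come from a truncated moment problem. We use their polynomial representation of the likelihood and their idea of exploiting Hankel determinants. Their characterization can be evaluated for a given distribution of the data, but it does not say which regressor distributions deliver a single point. For the model with a time trend and $T=3$ they provide numerical examples. Kitazawa (2026) reports that generic identification of that model is left open there, and he obtains identification of models with only time effects from one more period.

We first show that for $T=3$ two of the Hankel inequalities reduce to explicit bounds on $(x_3-x_2)'\beta$. We then use these bounds to compare any two parameter values that fit the same data. This leads to our main result, Theorem~\ref{th:main}, which gives a necessary and sufficient condition when both values of the initial condition occur given the regressors. Theorem~\ref{th:any} drops this requirement and gives a sufficient condition that is strictly weaker than that of Honor\'e and Weidner (2025). The two results also lead to an answer for the time trend model. It is always identified if both initial conditions occur, and it fails to be identified on an open set of outcome distributions if only one occurs.

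Section~\ref{sec:model} introduces the model and solves its restrictions for one value of the conditioning variables. Section~\ref{sec:id} contains the identification results, Section~\ref{sec:ex} applies them to several types of regressors, and Section~\ref{sec:conc} concludes. Proofs are in the appendix.

\section{Moment conditions and moment inequalities}\label{sec:model}

\subsection{Model and moment conditions}

We observe $Y_0\in\{0,1\}$, $Y=(Y_1,Y_2,Y_3)\in\{0,1\}^3$ and $X=(X_1,X_2,X_3)\in\mathbb R^{K\times3}$, with $K\ge1$. For $t=1,2,3$,
\begin{equation}\label{model}
\Pr(Y_t=1\mid Y_0,\ldots,Y_{t-1},X,A)=\frac{\exp(X_t'\beta+Y_{t-1}\gamma+A)}{1+\exp(X_t'\beta+Y_{t-1}\gamma+A)} .
\end{equation}
The distribution of the fixed effect $A\in\mathbb R$ given $(Y_0,X)$ is unrestricted. The true value of $\theta=(\beta,\gamma)$ is $\theta_0=(\beta_0,\gamma_0)$. We call $\theta$ \emph{observationally equivalent} to $\theta_0$ if, with some conditional distribution of $A$, it generates the true distribution of $Y$ given $(Y_0,X)$ almost surely. If no $\theta\ne\theta_0$ has this property, then $\theta_0$ is \emph{identified}. We write $x_{ts}=x_t-x_s$.

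We refer to a value $(y_0,x)$ as a \emph{cell}. For a given cell, let $P_y=\Pr(Y=y\mid Y_0=y_0,X=x)>0$ and
\[
u=\exp(x_{12}'\beta+y_0\gamma),\qquad w=\exp(x_{32}'\beta),\qquad g=\exp(\gamma),\qquad a=\exp(x_2'\beta+A).
\]
The odds of $Y_t=1$ in the three periods are $ua$, $g^{y_1}a$ and $g^{y_2}wa$. Define
\[
k_0=1+a,\quad k_1=1+ga,\quad \ell_0=1+wa,\quad \ell_1=1+gwa,\quad Q=(1+ua)k_0k_1\ell_0\ell_1,
\]
and let $\av f=\E[a f(a)/Q\mid Y_0=y_0,X=x]$. Multiplying out the probabilities in \eqref{model} gives
\begin{equation}\label{probs}
\begin{aligned}
P_{001}&=w\av{k_1\ell_1}, & P_{010}&=\av{k_1\ell_0}, & P_{100}&=u\av{k_0\ell_1},\\
P_{011}&=gw\av{ak_1\ell_0}, & P_{101}&=uw\av{ak_0\ell_1}, & P_{110}&=ug\av{ak_0\ell_0},
\end{aligned}
\end{equation}
as well as $P_{000}=\av{k_1\ell_1/a}$ and $P_{111}=ug^2w\av{a^2k_0\ell_0}$. The moment conditions of Kitazawa (2022) and Honor\'e and Weidner (2025) are the following two linear relations between the six polynomials in \eqref{probs}:
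\begin{equation}\label{mom}
\begin{aligned}
(1/w-1)P_{001}+(w/u)P_{100}+(g/u)P_{101}&=P_{010}+P_{011},\\
uP_{010}+\frac{u}{gw}P_{011}+(w-1)P_{110}&=P_{100}+P_{101}.
\end{aligned}
\end{equation}

\subsection{Solving for the parameters in a single cell}

Define the observable ratios
\[
p_0=\frac{P_{001}}{P_{010}},\quad q_0=\frac{P_{011}}{P_{010}},\quad p_1=\frac{P_{110}}{P_{101}},\quad q_1=\frac{P_{100}}{P_{101}},\quad Z=p_0p_1,\quad R=q_0q_1,
\]
and the bounds
\begin{equation}\label{bounds}
w_L=\frac{p_0+q_0/p_1}{1+q_0},\qquad w_U=\frac{1+q_1}{p_1+q_1/p_0}.
\end{equation}
Direct calculation gives
\begin{equation}\label{width}
\frac{w_U}{w_L}=\frac{Z(1+R)+Z(q_0+q_1)}{Z^2+R+Z(q_0+q_1)}=1+\frac{(Z-1)(R-Z)}{(Z+q_0)(Z+q_1)} .
\end{equation}
The system \eqref{mom} is equivalent to
\begin{align}
g+R/g&=(1+q_0+p_0-p_0/w)(1+q_1+p_1-wp_1)-q_0/w-wq_1=:\Phi(w),\label{curve}\\
u&=\frac{P_{101}}{P_{010}}\;\frac{g+wq_1}{1+q_0+p_0-p_0/w}.\label{usol}
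\end{align}
For $w\in[w_L,w_U]$ we have $1+q_0-p_0/w\ge q_0/(p_1w)$ and $1+q_1-wp_1\ge wq_1/p_0$. It follows that $\Phi(w)\ge Z+R/Z\ge2\sqrt R$, and the first inequality is strict if $w_L<w<w_U$. Equation \eqref{curve} therefore has two positive roots $g$, with product $R$. Let $G(w)$ be the larger root if $R\ge1$ and the smaller root if $R<1$. Let $U(w)>0$ be the corresponding value of \eqref{usol}.

\begin{lemma}\label{lem:nec}
If the probabilities $P_y$ are generated by $(u,w,g)$, then
\[
w_L\le w\le w_U,\qquad g=G(w),\qquad u=U(w).
\]
Furthermore, $1<Z\le g$ and $Z\le R<g^2$ if $g>1$; $g\le Z<1$ and $g^2<R\le Z$ if $g<1$; and $Z=R=1$ if $g=1$.
\end{lemma}

A single cell thus confines the parameters to an explicit arc that is indexed by $w$. The next lemma shows that the six probabilities in \eqref{probs} do not rule out any interior point of this arc.

\begin{lemma}\label{lem:suf}
Let $P=(P_{001},\ldots,P_{110})$ be six positive numbers, and let $w_L<w<w_U$. There is a threshold $N(P,w)>0$ such that, for all $P_{000},P_{111}>N(P,w)$, the eight numbers $P_y/\sum_{y'}P_{y'}$ are generated by $(U(w),w,G(w))$ and a three-point distribution of $a$ on $(0,\infty)$. The threshold and the distribution depend continuously on these inputs.
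\end{lemma}

\section{Identification}\label{sec:id}

\subsection{Comparing two parameter values}

Suppose that $(u,w,g)$ and $(\tilde u,\tilde w,\tilde g)$ generate the same probabilities in some cell. We measure their difference by
\[
d=\log(\tilde w/w),\qquad s_0=\log(u/\tilde u),\qquad s_1=s_0+\log(\tilde g/g).
\]
Let $\gamma=\log g$ and $\tau=\tanh(\gamma/4)$. When $\tau d\neq0$, define
\[
\lambda_-=\min_{j\in\{0,1\}}\frac{s_j}{\tau d},\qquad\lambda_+=\max_{j\in\{0,1\}}\frac{s_j}{\tau d}.
\]

\begin{lemma}\label{lem:key}
If $d=0$, then $s_0=s_1=0$. If $\gamma=0$, then $d=0$. If $d\neq0$, then the following hold for a constant $\eta>0$ that depends only on $\gamma$:
\begin{itemize}
\item[(i)] $\lambda_+>0$ and $\lambda_-\le1-\eta|d|$.
\item[(ii)] If $\lambda_->0$, then $|\log w|<2|\gamma|$.
\item[(iii)] If $|\log w|<2|\gamma|$, then $\lambda_+\ge\eta|d|$.
\end{itemize}
\end{lemma}

To see where $\tau$ comes from, let $\pi_0=a/k_0$ and $\pi_1=ga/k_1$ be the individual probabilities of $Y_2=1$ given $Y_1=0$ and $Y_1=1$. Two probabilities whose log odds differ by $|\gamma|$ differ by at most $\tanh(|\gamma|/4)$. Hence $|\tau|$ is the largest possible effect of the lagged outcome on the choice probability. Consider the weighted averages
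\[
\mu_j=\frac{\av{\pi_jk_0k_1\ell_1}}{N_\mu},\qquad \nu_j=\frac{\av{\pi_jk_0k_1\ell_0}}{N_\nu},\qquad N_\mu=\av{k_0k_1\ell_1},\qquad N_\nu=\av{k_0k_1\ell_0},
\]
all computed under $(u,w,g)$. For $\gamma\ne0$, both $(\mu_1-\mu_0)/\tau$ and $(\nu_1-\nu_0)/\tau$ lie in $(0,1]$. In this notation \eqref{probs} reads
\begin{equation}\label{munu}
\begin{aligned}
P_{001}&=wN_\mu(1-\mu_0), & P_{100}&=uN_\mu(1-\mu_1), & P_{101}&=(uw/g)N_\mu\mu_1,\\
P_{010}&=N_\nu(1-\nu_0), & P_{011}&=gwN_\nu\nu_0, & P_{110}&=uN_\nu\nu_1 .
\end{aligned}
\end{equation}
Subtracting \eqref{mom} at $(u,w,g)$ from \eqref{mom} at $(\tilde u,\tilde w,\tilde g)$ gives
\begin{equation}\label{diff}
\begin{aligned}
(e^{s_0+d}-1)(1-\mu_1)+(e^{s_1}-1)\mu_1&=(e^d-1)(1-\mu_0)/\tilde w,\\
(1-e^{-s_0})(1-\nu_0)+(1-e^{-s_1-d})\nu_0&=(1-e^{-d})\,\tilde w\,\nu_1 .
\end{aligned}
\end{equation}
The linearization of \eqref{diff} at $s_0=s_1=d=0$ is
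\begin{equation}\label{lin}
\begin{aligned}
s_0(1-\mu_1)+s_1\mu_1&=d\,[(1-\mu_0)/w-(1-\mu_1)],\\
s_0(1-\nu_0)+s_1\nu_0&=d\,[w\nu_1-\nu_0].
\end{aligned}
\end{equation}
At $w=1$ the two brackets equal $\mu_1-\mu_0$ and $\nu_1-\nu_0$, and they move in opposite directions as $w$ changes. For solutions of \eqref{lin}, this forces $\lambda_+>0$ and $\lambda_-\le1$. Lemma~\ref{lem:key} extends this local statement to parameter values that are far apart, and it adds margins of order $|d|$. Both steps use the inequalities in Lemma~\ref{lem:nec}.

\subsection{A necessary and sufficient condition}

From now on $\tau=\tanh(\gamma_0/4)$. We say that there is \emph{overlap} if
\[
0<\Pr(Y_0=1\mid X)<1\qquad\text{almost surely.}
\]
This holds, for example, if $Y_0$ is itself generated by a logit or probit model given $(X,A)$.

\begin{theorem}\label{th:main}
Fix $\gamma_0\in\mathbb R$ and a distribution of $(Y_0,X)$ with overlap. The following statements are equivalent.
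\begin{itemize}
\item[(a)] For every $\beta_0\in\mathbb R^K$ and every distribution of $A$ given $(Y_0,X)$, the parameter $(\beta_0,\gamma_0)$ is identified.
\item[(b)] There is no $b\in\mathbb R^K\setminus\{0\}$ such that
\begin{equation}\label{cond}
(X_{21}'b)\,\big(\tau X_{32}'b-X_{21}'b\big)\;\ge\;|X_{32}'b|^3\qquad\text{almost surely.}
\end{equation}
\end{itemize}
If $b\neq0$ satisfies \eqref{cond}, then for every small enough $\varepsilon>0$ there is a conditional distribution of $A$ under which $(\varepsilon b,\gamma_0)$ is observationally equivalent to the true value $(0,\gamma_0)$.
\end{theorem}

The theorem places no continuity, boundedness or moment restrictions on $X$. For $\gamma_0=0$, condition (b) is the rank condition of the static logit model:
\begin{equation}\label{rank}
\text{there is no $b\neq0$ with $X_{21}'b=X_{32}'b=0$ almost surely.}
\end{equation}
For $\gamma_0\ne0$, inequality \eqref{cond} requires that, at almost every $x$, the index $x_t'b$ is constant over time or $x_{21}'b$ lies strictly between $0$ and $\tau x_{32}'b$. For positive state dependence, identification can therefore fail only if some index accelerates for everybody for whom it moves. Its second change must have the same sign as its first change and be more than $1/\tau$ times as large.

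If $X$ has finite support, then this description is equivalent to \eqref{cond} after rescaling $b$. For general supports, the cubic term determines how closely $x_{21}'b/x_{32}'b$ may approach $0$ and $\tau$.

Statement (a) is the type of guarantee provided by Theorem~1 of Honor\'e and Weidner (2025), because it must hold whatever the slopes and the fixed effects are. When (b) fails, particular data generating processes may still be identified; see Section~\ref{sec:dummies}.

\subsection{Arbitrary initial conditions}

Without overlap we have the following sufficient condition.

\begin{theorem}\label{th:any}
Let $S=1-2Y_0$. Assume that for every $b\neq0$,
\[
\Pr\Big((X_{21}'b,X_{32}'b)\neq(0,0)\ \text{ and }\ S\,X_{21}'b\ge\max\{0,\ \tau S\,X_{32}'b\}\Big)>0 .
\]
Then $\theta_0$ is identified.
\end{theorem}

Honor\'e and Weidner (2025) assume that there is a $y_0$ such that, for every sign vector $\sigma\in\{-1,1\}^K$, the following event has positive probability: $Y_0=y_0$ and, for all $k$,
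\[
\sigma_kX_{k,1}\le\sigma_kX_{k,3}\le\sigma_kX_{k,2}\quad\text{with}\quad X_{k,1}\ne X_{k,2}.
\]
Given $b\neq0$, choose $\sigma$ such that $(1-2y_0)\sigma_kb_k\ge0$ for all $k$. On that event, $SX_{21}'b>0$ and $SX_{21}'b\ge|X_{32}'b|$. Their assumption therefore implies ours.

The converse is false. Theorem~\ref{th:any} applies with one initial condition and $K+1$ support points, if $x_{21}=x_{32}$ runs through the vertices of a simplex with the origin in its interior. None of these points belongs to any of the $2^K$ events above. Note that their proof needs only the equalities \eqref{mom}, whereas ours also uses the inequalities of Lemma~\ref{lem:nec}.

\subsection{First-order identification}

A slightly stronger version of condition (b) also gives the rank condition that underlies root-$n$ asymptotics for GMM (Newey and McFadden, 1994). Let $J(y_0,x)$ be the $2\times(K+1)$ derivative of the left hand sides of \eqref{mom} with respect to $\theta$ at $\theta_0$, holding the $P_y$ fixed.

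\begin{theorem}\label{th:local}
Assume overlap and $\gamma_0\neq0$. Suppose there is no $b\ne0$ such that, almost surely, either $X_{21}'b=X_{32}'b=0$, or $X_{32}'b\ne0$ and $X_{21}'b/(\tau X_{32}'b)\in(0,1]$. Then $\theta_0$ is identified, and $J(Y_0,X)\,v=0$ almost surely implies $v=0$.
\end{theorem}

\section{Examples}\label{sec:ex}

Overlap is assumed in this section unless we say otherwise.

\subsection{Stationary regressors}

Suppose that \eqref{rank} holds, that $X_{21}$ and $X_{32}$ have finite second moments, and that
\begin{equation}\label{psd}
\E[X_{21}X_{21}']-\tau^2\,\E[X_{32}X_{32}']\quad\text{is positive semidefinite.}
\end{equation}
If $b\ne0$ satisfied \eqref{cond}, then $|X_{21}'b|<|\tau X_{32}'b|$ would hold whenever the two differences are not both zero. Squaring and taking expectations would contradict \eqref{psd}. Hence $\theta_0$ is identified.

For regressors with covariance stationary increments the two matrices in \eqref{psd} coincide, so the static rank condition is all that is needed for any $\gamma_0$. Large departures from stationarity are also allowed. For $|\gamma_0|\le1.5$ we have $\tau^2<0.13$.

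\subsection{Discrete regressors}

Let $X$ take $K$ values, with $x_{21}=x_{32}$ running through a basis of $\mathbb R^K$. Then \eqref{cond} forces $b=0$, and $\theta_0$ is identified. For $\gamma_0\neq0$, no distribution with fewer than $K$ support points satisfies condition (b). Indeed, there is then a $b\neq0$ with $x_{21}'b=\tau x_{32}'b/2$ at all support points, and a small multiple of $b$ satisfies \eqref{cond}. The smallest number of support points that can guarantee identification is therefore exactly $K$.

\subsection{Linear time trend}

Let $K=1$ and $X_t=t$. Then \eqref{cond} becomes $(\tau-1)b^2\ge|b|^3$, which forces $b=0$. The time trend model is thus identified for all parameter values and all distributions of the fixed effects. The same is true if we add a binary treatment that never changes for some individuals and changes for others. The first group forces the trend component of $b$ to be zero, and the second group then does the same for the treatment component.

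Overlap cannot be dropped here. Let $X_t=t$ and $Y_0=0$, so that $u=1/w$, and take
\[
(P_{001},P_{010},P_{011},P_{100},P_{101},P_{110})=(720,\ 44,\ 1540,\ 24,\ 12,\ 9)
\]
before normalization. Both $(w,g)=(2,77)$ and $(w,g)=(3,154/3)$ solve \eqref{mom}. We have $w_L=24960/14256<2$, $w_U=25920/7536>3$ and $R=70$, and both values of $g$ exceed $\sqrt R$. By Lemma~\ref{lem:suf}, the two parameter values are observationally equivalent if $P_{000}$ and $P_{111}$ are large enough.

The Jacobian determinants of \eqref{mom} with respect to $(w,gw)$ at the two solutions are approximately $56.7$ and $-37.4$. By the implicit function theorem, both solutions persist when the probabilities are perturbed, and so do the strict inequalities. Identification therefore fails on an open set of outcome distributions.

\subsection{Time dummies}\label{sec:dummies}

Suppose that the regressors include dummies for periods 2 and 3, and that $\gamma_0\neq0$. We can choose $b$ such that $X_{32}'b=\tau^2/4$ and $X_{21}'b=\tau^3/8$. This $b$ satisfies \eqref{cond}, so no choice of the remaining regressors guarantees identification. Hahn (2001) obtained a negative result for the model with only time dummies and $Y_0=0$. Observing both initial conditions gives four moment conditions for three parameters, but Theorem~\ref{th:main} shows that this does not always restore identification.

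Regressors with large enough effects do restore it. The proof of Theorem~\ref{th:main} shows that any observationally equivalent $\theta$ satisfies $X_{21}'(\beta-\beta_0)=X_{32}'(\beta-\beta_0)=0$ on the event $\{|X_{32}'\beta_0|\ge2|\gamma_0|\}$. Hence $\theta_0$ is identified, with or without time dummies, if this event has positive probability and \eqref{rank} holds conditional on it. Unbounded support is not required.

\section{Conclusion}\label{sec:conc}

Under overlap, a single inequality in the regressor differences decides whether three periods guarantee identification of the fixed effects logit AR(1) model. The condition reduces to the usual rank condition in the static case, and it holds for stationary regressors of full rank and for linear trends. It fails for time dummies whenever there is state dependence. Without overlap we have only provided a sufficient condition. An exact condition for that case, and estimators that impose the closed-form inequalities of Lemma~\ref{lem:nec}, are natural next steps.

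\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bonhomme, S. (2012): ``Functional Differencing,'' \emph{Econometrica}, 80, 1337--1385.

Chamberlain, G. (1985): ``Heterogeneity, Omitted Variable Bias, and Duration Dependence,'' in \emph{Longitudinal Analysis of Labor Market Data}, Cambridge University Press.

Curto, R. E., and L. A. Fialkow (1991): ``Recursiveness, Positivity, and Truncated Moment Problems,'' \emph{Houston Journal of Mathematics}, 17, 603--635.

Dano, K. (2023): ``Transition Probabilities and Moment Restrictions in Dynamic Fixed Effects Logit Models,'' arXiv:2303.00083.

Dano, K., B. E. Honor\'e, and M. Weidner (2026): ``Dynamic Panel Multinomial Logit Models,'' arXiv:2610.17104.

Dobronyi, C., J. Gu, K. Kim, and T. M. Russell (2026): ``Identification of Dynamic Panel Logit Models with Fixed Effects,'' arXiv:2104.04590.

Hahn, J. (2001): ``The Information Bound of a Dynamic Panel Logit Model with Fixed Effects,'' \emph{Econometric Theory}, 17, 913--932.

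Heckman, J. J. (1981): ``Heterogeneity and State Dependence,'' in \emph{Studies in Labor Markets}, University of Chicago Press.

Honor\'e, B. E., and E. Kyriazidou (2000): ``Panel Data Discrete Choice Models with Lagged Dependent Variables,'' \emph{Econometrica}, 68, 839--874.

Honor\'e, B. E., and M. Weidner (2025): ``Moment Conditions for Dynamic Panel Logit Models with Fixed Effects,'' \emph{Review of Economic Studies}. Theorem numbers refer to arXiv:2005.05942, version of December 2023.

Kitazawa, Y. (2022): ``Transformations and Moment Conditions for Dynamic Fixed Effects Logit Models,'' \emph{Journal of Econometrics}, 229, 350--362.

Kitazawa, Y. (2026): ``Linear Estimations of Dynamic Fixed Effects Logit Models Only with Time Effects,'' arXiv:2604.24150.

Newey, W. K., and D. McFadden (1994): ``Large Sample Estimation and Hypothesis Testing,'' in \emph{Handbook of Econometrics}, Vol.~4, Elsevier.

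Schm\"udgen, K. (2017): \emph{The Moment Problem}, Springer.
\par}

\appendix
\section{Proofs of main text results}

We use two standard facts. The first is Chebyshev's association inequality: multiplying a weight function by a positive increasing function does not decrease the weighted average of an increasing function.

The second is Gaussian quadrature (Curto and Fialkow, 1991; Schm\"udgen, 2017, Chapter~9). Suppose that $H_0=(c_{i+j})_{i,j=0}^2$ and $H_1=(c_{i+j+1})_{i,j=0}^2$ are positive definite. Then there is a unique positive measure with three atoms in $(0,\infty)$ and moments $c_0,\ldots,c_5$. Its atoms are the three distinct roots of $\det(H_1-aH_0)$, so atoms and weights are continuous in the moments.

\begin{proof}[Proof of Lemma~\ref{lem:nec}]
Let $m_j=\av{a^j}$. For any linear functional $\av\cdot$ on cubic polynomials,
\[
\av{k_1\ell_1}\av{k_0\ell_0}-\av{k_1\ell_0}\av{k_0\ell_1}=w(g-1)^2(m_0m_2-m_1^2),
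\]
and the same identity holds with $\av{a\,\cdot}$ in place of $\av\cdot$ and $m_{j+1}$ in place of $m_j$. From \eqref{probs} we obtain $P_{100}+P_{101}-wP_{110}=u\av{k_0\ell_0}$ and $w(P_{010}+P_{011})-P_{001}=w^2\av{ak_1\ell_1}$. Therefore
\begin{equation}\label{hankel}
\begin{aligned}
P_{001}(P_{100}+P_{101})-w(P_{001}P_{110}+P_{010}P_{100})&=uw^2(g-1)^2(m_0m_2-m_1^2),\\
wP_{110}(P_{010}+P_{011})-(P_{001}P_{110}+P_{011}P_{101})&=ugw^3(g-1)^2(m_1m_3-m_2^2).
\end{aligned}
\end{equation}
The left hand sides are positive multiples of $w_U-w$ and $w-w_L$. The right hand sides are nonnegative by the Cauchy--Schwarz inequality. Hence $w_L\le w\le w_U$, and \eqref{width} shows that $(Z-1)(R-Z)\ge0$.

Next, \eqref{probs} gives
\[
Z=g\,\frac{\av{k_1\ell_1}/\av{k_1\ell_0}}{\av{ak_0\ell_1}/\av{ak_0\ell_0}},\qquad
\frac RZ=\frac{\av{ak_1\ell_0}/\av{ak_0\ell_0}}{\av{k_1\ell_1}/\av{k_0\ell_1}} .
\]
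For $g=1$ we get $Z=R=1$. Let $g>1$. Then $Z/g$ is a ratio of two weighted averages of $\ell_1/\ell_0$, which is increasing in $a$ with values in $(1,g)$. The weight in the denominator is the weight in the numerator times the increasing function $ak_0/k_1$. Hence $1<Z\le g$, and so $R\ge Z$. Also, $R/Z$ is a ratio of two weighted averages of $k_1/k_0\in(1,g)$, so $R<gZ\le g^2$.

For $g<1$, the function $\ell_1/\ell_0$ is decreasing with values in $(g,1)$, $k_1/k_0$ has values in $(g,1)$, and $ak_0/k_1$ is still increasing. The same steps give $g\le Z<1$, $R\le Z$ and $R>gZ\ge g^2$. In all cases $g$ is the root of \eqref{curve} that is selected by $G$, and then $u=U(w)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:suf}]
By \eqref{width}, $Z$ lies strictly between $1$ and $R$. Thus $(P,w)$ belongs to one of the two sets
\[
\Omega_\pm=\{(P,w):\ \pm\log R>\pm\log Z>0,\ \ w_L<w<w_U\}.
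\]
Each set is connected, because the restrictions on $P$ are linear in $\log P$, and $w$ ranges over a nonempty interval with continuous endpoints. On each set, $g=G(w)$ and $u=U(w)$ are continuous and $g\neq1$.

For $g\ne1$, the polynomials $k_1\ell_1$, $k_0\ell_1$, $ak_0\ell_1$ span all multiples of $\ell_1$ of degree at most three. Likewise, $k_1\ell_0$, $ak_1\ell_0$, $ak_0\ell_0$ span all such multiples of $\ell_0$. Together they span all cubics. The two equations in \eqref{mom} are linearly independent, since proportionality would require $w=1$ and $gw=1$. They therefore generate all linear relations among the six polynomials. As $P$ satisfies \eqref{mom}, there is a unique linear functional $\av\cdot$ on cubics for which \eqref{probs} holds. The numbers $m_j=\av{a^j}$, $j=0,\ldots,3$, are continuous in $(P,w)$.

By \eqref{hankel}, $m_0m_2>m_1^2$ and $m_1m_3>m_2^2$. In particular, no $m_j$ vanishes, so each has constant sign on $\Omega_+$ and on $\Omega_-$. Now take any $(u,w,g)$ with $g>1$ or $g<1$, and a nondegenerate distribution of $a$. By Lemma~\ref{lem:nec} and \eqref{hankel}, this generates a point of $\Omega_+$ or $\Omega_-$, respectively, at which all $m_j$ are positive. Hence they are positive everywhere on both sets.

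Define $m_{-1}$ and $m_4$ by
\[
P_{000}=m_{-1}+g(1+w)m_0+g^2wm_1,\qquad P_{111}=ug^2w\,[m_2+(1+w)m_3+wm_4],
\]
and set $c_j=m_{j-1}$. The lower right $2\times2$ block of $H_0$ and the upper left $2\times2$ block of $H_1$ are positive definite. By taking Schur complements, $H_0$ and $H_1$ are positive definite once $m_{-1}$ and $m_4$ exceed thresholds that are continuous in $m_0,\ldots,m_3$. This defines $N(P,w)$. Let $\xi$ be the three-atom measure with moments $c_0,\ldots,c_5$. Under the measure $Q\,d\xi$, the model probability of each outcome $y$ integrates to $P_y$. Normalizing this measure gives the required distribution of $a$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
If $d=0$, then Lemma~\ref{lem:nec} gives $\tilde g=G(w)=g$ and $\tilde u=U(w)=u$. If $\gamma=0$, then $Z=1$, so $w_L=w_U$ and $d=0$.

Now let $d\neq0$. Replacing each $Y_t$ by $1-Y_t$ maps $(u,w,g)$ to $(g/u,1/w,g)$ and $(s_0,s_1,d)$ to $(-s_1,-s_0,-d)$. This leaves all claims unchanged, so we may assume $d>0$. Write $\Gamma=e^{|\gamma|}$. Below, $\eta$ denotes positive constants that depend only on $\gamma$.

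\medskip\noindent\emph{Step 1: Preliminary bounds.}
Both $w$ and $\tilde w$ lie in $[w_L,w_U]$. Dropping the common term from the first fraction in \eqref{width}, which exceeds one, gives $e^d\le(1+R)/(Z+R/Z)$. For $\gamma>0$ this bound is less than $Z$ and at most $R/Z$. For $\gamma<0$ it is less than $1/Z$. By Lemma~\ref{lem:nec},
\begin{equation}\label{dsmall}
d<|\gamma|,\qquad\text{and}\qquad R/Z\ge e^d\ \text{ if }\gamma>0 .
\end{equation}
Let $\kappa=(1-\mu_1)/(1-\mu_0)$. From \eqref{munu} and $P_{100}+P_{101}=uN_\nu(1-\nu_1+w\nu_1)$ we get
\begin{equation}\label{wU}
e^d\le\frac{w_U}{w}=\frac{1-\nu_1+w\nu_1}{\kappa(1-\nu_0)+w\nu_1}.
\end{equation}
The left hand sides of \eqref{diff} are increasing in $s_0$ and $s_1$. Replacing both by some $z\le\min(s_0,s_1)$, and writing $\omega=\tilde we^z$, gives
\begin{equation}\label{F}
\frac{1-e^{-z}}{e^d-1}\le\frac{1-\mu_0}{\omega}-(1-\mu_1),\qquad\qquad
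\frac{e^z-1}{1-e^{-d}}\le\omega\nu_1-\nu_0 .
\end{equation}
For $z\ge\max(s_0,s_1)$, both inequalities are reversed. The first right hand side is decreasing in $\omega$ and equals $\mu_1-\mu_0$ at $\omega=1$. The second is increasing in $\omega$ and equals $\nu_1-\nu_0$ at $\omega=1$.

\medskip\noindent\emph{Step 2: Lower bounds on $\lambda_+$.}
Take $z=\tau d\lambda_+$ and let $\Delta=\min(|\mu_1-\mu_0|,|\nu_1-\nu_0|)>0$. If $\gamma>0$, then $z=\max(s_0,s_1)$. We use the first reversed inequality in \eqref{F} when $\omega\le1$, and the second when $\omega\ge1$. If $\gamma<0$, then $z=\min(s_0,s_1)$. We use the first inequality in \eqref{F} when $\omega\ge1$, and the second when $\omega\le1$. In all four cases $z$ has the sign of $\gamma$, so $\lambda_+>0$, and
\begin{equation}\label{zlow}
e^{|z|}-1\ge(1-e^{-d})\Delta\ge d\Delta/\Gamma .
\end{equation}

Suppose now that $|\log w|<2|\gamma|$. The normalized weights that define $\mu_j$ and $\nu_j$ have a ratio in $[1/\Gamma,\Gamma]$, and $\pi_1-\pi_0$ has constant sign. Hence $|\mu_1-\mu_0|$ and $|\nu_1-\nu_0|$ are at most $\Gamma\Delta$, and $(1-\nu_0)/(1-\mu_0)\le\Gamma$. By \eqref{wU},
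\[
d\le e^d-1\le\frac{(\mu_1-\mu_0)(1-\nu_0)/(1-\mu_0)-(\nu_1-\nu_0)}{\kappa(1-\nu_0)+w\nu_1}.
\]
The numerator is at most $2\Gamma^2\Delta$. The denominator is at least $\Gamma^{-2}$, because $\kappa\ge1/\Gamma$, $1-\nu_0\ge(1-\nu_1)/\Gamma$ and $w>\Gamma^{-2}$. Thus $\Delta\ge d/(2\Gamma^4)$. Together with \eqref{zlow} and $d<|\gamma|$, this gives $|z|\ge\eta d^2$, which proves (iii).

\medskip\noindent\emph{Step 3: Proof of (ii).}
If $\lambda_->0$, then $s_0$ and $s_1$ have the sign of $\gamma$. We can therefore take $z=0$ in \eqref{F} or in its reverse. It follows that $\tilde w$ lies between $\nu_0/\nu_1$ and $1/\kappa$. Both numbers are in $[1/\Gamma,\Gamma]$, because $\pi_1/\pi_0$ and $(1-\pi_0)/(1-\pi_1)$ lie between $1$ and $g$. Hence $|\log w|\le|\gamma|+d<2|\gamma|$.

\medskip
It remains to show that $\lambda_-\le1-\eta d$. This follows from $d<|\gamma|$ if $\lambda_-\le0$. So let $\lambda_->0$ and $\sigma=|\tau|d\lambda_-=\min(|s_0|,|s_1|)>0$. It suffices to show that
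\begin{equation}\label{target}
\sigma<d\qquad\text{and}\qquad\frac{d+\sigma}{d-\sigma}\le e^{|\gamma|/2-\eta d}.
\end{equation}
Indeed, \eqref{target} gives $0<\sigma/d\le\tanh(|\gamma|/4-\eta d/2)\le|\tau|-(1-\tau^2)\eta d/2$.

\medskip\noindent\emph{Step 4: Upper bound on $\lambda_-$ for $\gamma>0$.}
Replace $s_0$ and $s_1$ by $\sigma$ in \eqref{diff}, multiply the two resulting inequalities, and apply the Cauchy--Schwarz inequality. Since $(e^x-1)(1-e^{-x})=4\sinh^2(x/2)$, we obtain
\[
\sinh\tfrac d2\,\sqrt{(1-\mu_0)\nu_1}\ \ge\ \sinh\tfrac{d+\sigma}2\,\sqrt{(1-\mu_1)\nu_0}+\sinh\tfrac\sigma2\,\sqrt{\mu_1(1-\nu_0)} .
\]
By \eqref{munu},
\begin{equation}\label{ZR}
\frac{(1-\mu_1)\nu_0}{(1-\mu_0)\nu_1}=\frac{R}{gZ},\qquad\frac{\mu_1(1-\nu_0)}{(1-\mu_0)\nu_1}=\frac gZ .
\end{equation}
The first ratio is at least $e^{d-\gamma}$ by \eqref{dsmall}, and the second is at least one by Lemma~\ref{lem:nec}. Hence $\sinh\frac d2-\sinh\frac\sigma2\ge e^{(d-\gamma)/2}\sinh\frac{d+\sigma}2$. Dividing by $2\cosh\frac{d+\sigma}4$ gives
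\[
\sinh\tfrac{d-\sigma}4\ge e^{(d-\gamma)/2}\sinh\tfrac{d+\sigma}4 .
\]
Because $\sinh(x)/x$ is increasing for $x>0$, this implies \eqref{target} with $\eta=1/2$.

\medskip\noindent\emph{Step 5: Upper bound on $\lambda_-$ for $\gamma<0$.}
We use the reversed inequalities in \eqref{F} with $z=-\sigma=\max(s_0,s_1)$.

If $\omega\ge1$, then $(1-e^{-\sigma})/(1-e^{-d})\le\nu_0-\nu_1\le|\tau|$, so $\rho=\sigma/d<1$. The function $f(t)=(1-e^{-td})/(1-e^{-d})$ has $f(0)=0$, $f(1)=1$ and $f''\le-d/\Gamma$ on $[0,1]$. Hence
\[
|\tau|\ge f(\rho)\ge\rho\,[1+(1-\rho)d/(2\Gamma)].
\]
This first gives $\rho\le|\tau|$, and then $\lambda_-=\rho/|\tau|\le[1+(1-|\tau|)d/(2\Gamma)]^{-1}\le1-\eta d$, as required.

If $\omega\le1$, then $(e^\sigma-1)/(e^d-1)\le\mu_0-\mu_1$. Dropping the common term $w\nu_1$ from \eqref{wU} gives $1/\kappa\ge e^d(1-\nu_0)/(1-\nu_1)$. Therefore
\[
\frac{\mu_1(1-\mu_0)}{\mu_0(1-\mu_1)}\ \ge\ e^d\,\frac{\mu_1}{\mu_0}\,\frac{1-\nu_0}{1-\nu_1}
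\ =\ e^dg\,\frac{\av{ak_0\ell_1}/\av{ak_1\ell_1}}{\av{k_0\ell_0}/\av{k_1\ell_0}}\ \ge\ e^dg .
\]
The last step is Chebyshev's inequality, applied to the increasing function $k_0/k_1$ and the increasing ratio of weights $a\ell_1/\ell_0$. The log odds of $\mu_0$ and $\mu_1$ thus differ by at most $|\gamma|-d$, so $\mu_0-\mu_1\le\tanh((|\gamma|-d)/4)$. It follows that $\sigma<d$ and
\[
\frac{e^d+e^\sigma-2}{e^d-e^\sigma}\le e^{(|\gamma|-d)/2}.
\]
We have
\begin{align*}
e^d+e^\sigma-2&\ge de^{d/2}+\sigma e^{\sigma/2}\ge(d+\sigma)(e^{d/2}+e^{\sigma/2})/2,\\
e^d-e^\sigma&\le(d-\sigma)(e^d+e^\sigma)/2 .
\end{align*}
With $r=e^{-(d-\sigma)/2}\in(\Gamma^{-1/2},1)$, these bounds give
\[
\frac{d+\sigma}{d-\sigma}\le e^{|\gamma|/2}\,\frac{1+r^2}{1+r}=e^{|\gamma|/2}\Big(1-\frac{r(1-r)}{1+r}\Big).
\]
In particular $\sigma\le|\tau|d$, so $1-r\ge1-e^{-(1-|\tau|)d/2}\ge\eta d$. This yields \eqref{target}.
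\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{(b) implies (a).}
Let $\theta$ be observationally equivalent to $\theta_0$, and write $b=\beta-\beta_0$ and $c=\gamma-\gamma_0$. By overlap, for almost every $x$ we can apply Lemma~\ref{lem:key} to both cells $(0,x)$ and $(1,x)$, with $(u,w,g)$ computed from $\theta_0$. With $s=x_{21}'b$ we have $d=x_{32}'b$ and
\begin{equation}\label{cells}
(s_0,s_1)=(s,\,s+c)\ \text{ if }y_0=0,\qquad(s_0,s_1)=(s-c,\,s)\ \text{ if }y_0=1 .
\end{equation}

If $d=0$, then $s=c=0$. If $d\neq0$, then $\tau\ne0$, and $\lambda=s/(\tau d)$ equals $\lambda_+$ in one of the two cells and $\lambda_-$ in the other. The first cell gives $\lambda>0$. The second cell then gives $\lambda\le1-\eta|d|$ and $|x_{32}'\beta_0|=|\log w|<2|\gamma_0|$. Since $w$ is the same in both cells, part (iii) applied to the first cell gives $\lambda\ge\eta|d|$. One of $\lambda$ and $1-\lambda$ is at least $1/2$, so
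\[
s(\tau d-s)=\tau^2d^2\lambda(1-\lambda)\ge(\tau^2\eta/2)\,|d|^3 .
\]
Thus there is a $\delta>0$, not depending on $x$, such that $s(\tau d-s)\ge\delta|d|^3$ for almost every $x$. The vector $\delta b$ then satisfies \eqref{cond}, and (b) gives $b=0$. Hence $d=0$, and so $c=0$.

\medskip\noindent\emph{(a) implies (b).}
It suffices to prove the last claim of the theorem. Let $b\neq0$ satisfy \eqref{cond}. Fix a cell at which the inequality holds, and let $s=\varepsilon x_{21}'b$ and $d=\varepsilon x_{32}'b$. If $d=0$, then $s=0$. In that case $A=0$ under $(0,\gamma_0)$ and $A=-\varepsilon x_1'b$ under $(\varepsilon b,\gamma_0)$ give the same probabilities.

If $d\neq0$, then $\rho=s/d$ satisfies
\begin{equation}\label{margin}
\rho(\tau-\rho)\ge|d|/\varepsilon .
\end{equation}
Hence $\tau\ne0$, $\rho$ lies strictly between $0$ and $\tau$, and $|d|\le\varepsilon\tau^2/4$. The two parameter values correspond to $(u,1,g)$ and $(ue^{-s},e^d,g)$, where $g=e^{\gamma_0}$ and $u=g^{y_0}$. Let $h=\sqrt g$, so that $\tau=(h-1)/(h+1)$, and set
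\[
P_{010}=1,\quad P_{011}=h,\quad P_{001}=p_0,\quad P_{100}=u,\quad P_{101}=u/h,\quad P_{110}=up_1/h,
\]
where
\[
p_0=\frac{e^{(1+\rho)d}+he^{\rho d}-1-h}{1-e^{-d}},\qquad p_1=\frac{1+h-he^{-\rho d}-e^{-(1+\rho)d}}{e^d-1}.
\]
Substitution shows that both parameter values solve \eqref{mom}. We have $q_0=q_1=h$ and $R=g$.

The functions $p_0$ and $p_1$ extend smoothly to $d=0$. There they both equal $\psi=1+(1+h)\rho$, which lies between $1$ and $h$. Thus $p_j=\psi+O(|d|)$, where here and below the constant depends only on $\gamma_0$. For small $\varepsilon$ all six numbers are positive. By \eqref{bounds}, both $w_L$ and $1/w_U$ equal
\[
\frac{\psi+h/\psi}{1+h}+O(|d|)=1-\frac{1+h}{\psi}\,\rho(\tau-\rho)+O(|d|).
\]
By \eqref{margin}, this is smaller than $1-|d|\le e^{-|d|}$ once $\varepsilon$ is below a threshold that does not depend on the cell. Both $1$ and $e^d$ then lie in $(w_L,w_U)$.

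Since $g=R\ne1$, the value $g$ is the root of \eqref{curve} that is selected by $G$, at $w=1$ and at $w=e^d$. We can therefore apply Lemma~\ref{lem:suf} twice, with
\[
P_{000}=P_{111}=1+\max\{N(P,1),N(P,e^d)\}.
\]
This gives two distributions of $a$, and hence of $A=\log a-x_2'\beta$, under which the two parameter values generate the same eight probabilities. By the continuity statement in Lemma~\ref{lem:suf}, these distributions are measurable in $(y_0,x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:any}]
Let $\theta$ be observationally equivalent to $\theta_0$, and define $b$, $c$, $s$ and $d$ as in the previous proof. If $b=0$, then $d=0$, and Lemma~\ref{lem:key} gives $c=0$.

Suppose that $b\ne0$. Let $\zeta=1$ if $c\ge0$ and $\zeta=-1$ otherwise. The assumption applied to $\zeta b$ gives a set of cells with positive probability on which $(s,d)\neq(0,0)$ and $\zeta Ss\ge\max\{0,\zeta S\tau d\}$. By \eqref{cells}, $\{s_0,s_1\}=\{s,s+Sc\}$, and $\zeta S(s+Sc)=\zeta Ss+|c|$. Hence
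\[
\zeta Ss_j\ge\max\{0,\zeta S\tau d\}\qquad\text{for }j=0,1 .
\]
If $d=0$, then $s\ne0$, which contradicts Lemma~\ref{lem:key}. If $d\ne0$, then $\tau\neq0$, and we obtain $\lambda_-\ge1$ when $\zeta S\tau d>0$ and $\lambda_+\le0$ when $\zeta S\tau d<0$. Both contradict Lemma~\ref{lem:key}(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:local}]
The assumption implies condition (b) of Theorem~\ref{th:main}, so $\theta_0$ is identified. Let $v=(b,c)$ satisfy $J(Y_0,X)v=0$ almost surely. For almost every $x$, the system \eqref{lin} then holds in both cells, with $s=x_{21}'b$, $d=x_{32}'b$ and $(s_0,s_1)$ given by \eqref{cells}.

The identities \eqref{ZR} hold for any $g$, and they give $(1-\mu_1)\nu_0/[\mu_1(1-\nu_0)]=R/g^2$. This differs from one by Lemma~\ref{lem:nec}, so the coefficient matrix on the left of \eqref{lin} is nonsingular. If $d=0$, it follows that $s=c=0$.

If $d\neq0$, then the two brackets in \eqref{lin} are weighted averages of $s_0/d$ and $s_1/d$. For $w\ge1$, the first is at most $\mu_1-\mu_0$ and the second is at least $\nu_1-\nu_0$. For $w\le1$, these inequalities are reversed. Since $(\mu_1-\mu_0)/\tau$ and $(\nu_1-\nu_0)/\tau$ lie in $(0,1]$, we obtain $\lambda_+>0$ and $\lambda_-\le1$ in both cells. Hence $s/(\tau d)\in(0,1]$. The assumption now gives $b=0$, and then $c=0$.
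\end{proof}

\end{document}
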